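# HOW MUCH DOES DIVIDE-AND-CONQUER DEFLATE? A SMOOTHED AND AVERAGE-CASE ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much deflation occurs on random input in the arrowhead divide-and-conquer algorithm of Gu and Eisenstat, run with its global deflation rule and without the fast multipole method. Take any $N\times N$ symmetric tridiagonal matrix with entries in $[-1,1]$, and add to its diagonal $\sigma\le1$ times independent, identically distributed, mean-zero variables with a bounded density on $[-1,1]$. Suppose that the deflation tolerance $\tau$ is below a fixed power of $\sigma/2$ and that each root of a secular equation takes a bounded number of iterations. With $L=\sigma^{-2}\ln(1/\tau)$, the expected work for the worst such matrix is $\Theta(N\min(N,L))$ for the eigenvalues and $\Theta(N\min(N,L)^2)$ for the eigenvalues and explicit eigenvectors. When the diagonal and the off-diagonal are independent i.i.d. sequences satisfying mild conditions, we also find the order of each deflated arrowhead matrix up to $o(\ln(1/\tau))$, in probability. The results concern the quantities that the algorithm computes, in exact arithmetic or under a stated model of rounding error.

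**Key words.** symmetric tridiagonal eigenproblem, divide-and-conquer, deflation, smoothed analysis, localization

**AMS subject classifications.** 65F15, 60B20, 68Q25

## 1. Introduction.

Let $T$ be an $N\times N$ symmetric tridiagonal matrix with diagonal entries $\alpha_1,\dots,\alpha_N$ and off-diagonal entries $\beta_2,\dots,\beta_N$. The *arrowhead divide-and-conquer* algorithm (ADC) of Gu and Eisenstat [10] removes the middle row and column of $T$, diagonalizes the two halves, and merges the results by diagonalizing an arrowhead matrix. An eigenpair that is weakly coupled to the removed row skips that merge. ADC also has a *global* deflation rule [10, §4.3]: an eigenpair that is weakly coupled at both ends of its block skips all later merges.

The effect can be large. In [10, Table 1], doubling $N$ from 256 to 512 raises the time from 21.89 to 138.79 seconds for a Toeplitz matrix, but only from 10.43 to 20.89 seconds for a random one. In this paper we ask how many eigenpairs survive deflation, and what the algorithm costs as a result.

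Our first answer is a smoothed analysis in the sense of Spielman and Teng [18]. Let

$$T=T_0+\sigma\operatorname{diag}(\xi_1,\dots,\xi_N),\qquad 0<\sigma\le1, \tag{1}$$

where $T_0$ is any symmetric tridiagonal matrix with entries in $[-1,1]$, and the $\xi_i$ are i.i.d. with a bounded density supported in $[-1,1]$. Let $\tau$ be the deflation tolerance, and put

$$t=\ln(1/\tau),\qquad L=t/\sigma^2 .$$

We assume that

$$\tau\le(\sigma/2)^{C_0} \tag{2}$$

for a sufficiently large constant $C_0$, and that the root-finder takes a bounded number of steps per root. We show that ADC then finds all the eigenvalues (unsorted) in $O(NL)$ expected operations, and the eigenvalues and eigenvectors in $O(NL^2)$. For mean-zero noise and $N\ge L$, both bounds are attained when $T_0$ is the Toeplitz matrix $[1,0,1]$. For fixed $\sigma$ and $\tau$ the cost is therefore linear in $N$. The global rule is needed for this, since without it every eigenpair is inspected at each of about $\log_2N$ levels.

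Our second answer is an asymptotic formula. Suppose that the $\alpha_i$ are i.i.d. with a bounded density on $[-1,1]$, and that the $\beta_i$ form an independent i.i.d. sequence in $[-1,1]$ with $\ln|\beta_i|$ integrable. As $\tau\to0$, the arrowhead matrix that remains at a subproblem of order $n$ has order

$$\int\min\Big(n,\ \frac{2\ln(1/\tau)}{\gamma(E)}\Big)\,d\mu(E)+o(\ln(1/\tau))$$

in probability, uniformly in $n$. Here $\mu$ is the density of states and $\gamma$ is the Lyapunov exponent. This covers the random test matrix of [10].

Cuppen [4] already related deflation to the decay of eigenvector entries, and Trefethen and Bau [20, Lecture 30] point to localization as its cause. Extensive measurements appear in [6], and deflation times of QR-type iterations on random matrices are studied in [15]. The recent eigensolver of [7] is designed around localization and has an accuracy theorem for banded matrices whose diagonal entries are ordered and spread at a linear rate. The fast multipole method gives nearly linear time for the eigenvalues or a factored eigenvector matrix, and nearly quadratic time for explicit eigenvectors [10], [14], [17]. We know of no earlier average-case or smoothed bound for deflation in divide-and-conquer.

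Localization of the exact eigenvectors is classical [5], [11], but it does not settle the question. The deflation test compares a *computed* entry with $\tau$, and earlier deflations have already perturbed the matrix by amounts of order $\tau$. The usual perturbation bound for that entry exceeds the tolerance, so it cannot certify a single deflation. Our main tool is a deterministic inequality with no additive error term: the computed coupling between the two ends of a block is submultiplicative under merging, up to a factor that depends on the order and the eigenvalue gaps (Lemma 4.2).

Section 2 describes the algorithm and the error model; §3 collects facts about the exact eigenpairs; §4 treats the computed ones; §5 bounds the running time; and §6 proves the asymptotic formula.

We count arithmetic operations and comparisons, and we multiply matrices in the conventional way. Norms are 2-norms. The letters $c$ and $C$ denote positive constants that depend only on the distributions and on the constant $\kappa$ of §2.2. We make no attempt to estimate them or $C_0$. Condition (2) is used through the following consequence: for any fixed $C$, if $C_0$ is large enough, then

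$$C\,(L/\sigma)^C\le\tau^{-1/32}. \tag{3}$$

## 2. Deflation in ADC.

### 2.1. The algorithm.

A *block* is an index interval $I=[a,b]$ that arises in the recursion. We write $n=|I|$ for its order and $T_I$ for the principal submatrix. If $n\ge3$, then the middle index $s$, the *separator*, divides $I$ into children $I_1$ and $I_2$ whose orders differ by at most one. Smaller blocks are *leaves*. We set $\beta_1=\beta_{N+1}=0$.

For each block ADC produces $n$ approximate eigenpairs $(d_j,x_j)$, which we call its *pairs*. Each pair carries two *couplings*, whose values in exact arithmetic are

$$f_j=\beta_a\,x_j(a),\qquad l_j=\beta_{b+1}\,x_j(b).$$

The merge at $I$ has three steps and uses a local tolerance $\tau_I\ge\tau$.

1. *Local deflation.* For a pair of $I_1$, put $z_j=l_j$ and then reset $l_j=0$. For a pair of $I_2$, put $z_j=f_j$ and then reset $f_j=0$. Let $R=\{j:|z_j|\ge\tau_I\}=R_1\cup R_2$, where $R_i$ comes from $I_i$. The pairs outside $R$ become pairs of $I$ with no other change.

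2. *The arrowhead problem.* Form the arrowhead matrix with tip $\alpha_s$, shaft $(d_j)_{j\in R}$, and border $(z_j)_{j\in R}$. While two shaft entries differ by less than $\tau_I$, remove one by a plane rotation [10, §4.1]. Diagonalize the remaining matrix, whose order we denote by $k_I$. Apply these transformations to the vectors $e_s$ and $x_j$ ($j\in R$) and to the couplings $(0,f_R)$ and $(0,l_R)$. This gives $|R|+1$ *new* pairs.

3. *Global deflation.* If a pair has $|f_j|<\tau$ and $|l_j|<\tau$, set both couplings to zero and *retire* it.

A leaf is diagonalized directly and then undergoes step 3. A retired pair counts as a pair of every larger block, but it is never touched again. Vectors are stored as contiguous segments. A new vector occupies the shortest segment that contains $s$ and the segments of the vectors in $R$.

### 2.2. Errors.

Fix $\kappa\ge3$ and put $\delta_n=\kappa n^\kappa\tau$. Let $m_I$ be one more than the number of unretired pairs of $I_1$ and $I_2$. We assume the following for every block, with only (E2) applying to leaves.

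**(E1)** $\tau\le\tau_I\le\delta_{m_I}$.

**(E2)** There is an orthogonal matrix $X$ with $\|T_I-X\operatorname{diag}(d_j)X^T\|\le\delta_n$, $|f_j-\beta_aX_{aj}|\le\delta_n$, and $|l_j-\beta_{b+1}X_{bj}|\le\delta_n$.

**(E3)** The vectors of new couplings have norms at most $\kappa n^\kappa\|f_R\|$ and $\kappa n^\kappa\|l_R\|$, respectively.

**(E4)** If step 2 makes no rotation, then there is an arrowhead matrix $\hat H$ with the same shaft whose border satisfies $0<|\hat z_j|\le2|z_j|$ and $|\hat z_j-z_j|\le\delta_n$. The new pairs correspond to the eigenpairs $(\hat\lambda,u)$ of $\hat H$, with $\|u\|=1$, and before step 3 they satisfy

$$|d-\hat\lambda|\le\delta_n,\qquad \Big|f-\sum_{j\in R}f_ju_j\Big|\le\delta_n\sum_{j\in R}|f_ju_j|,\qquad \Big|l-\sum_{j\in R}l_ju_j\Big|\le\delta_n\sum_{j\in R}|l_ju_j|.$$

These conditions hold in exact arithmetic with $\tau_I=\tau$. Only (E2) needs comment. The border entries discarded at $I$, including those of retired pairs, perturb the matrix by at most $\sqrt n\,\tau$, and the rotations by at most $n\tau/2$. The errors inherited from the children form a block diagonal matrix. By induction the total is at most $3n\tau$. In all our results $\tau$ may depend on $N$, so any prescribed backward error can be obtained.

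In floating-point arithmetic we take (E1)–(E4) as the model of rounding error. They are patterned on [10, §§3–4]. In particular, (E4) reflects the bound (13) there and the componentwise relative accuracy of the computed eigenvectors of $\hat H$. Within these conditions the errors may be chosen by an adversary.

LEMMA 2.1. *Suppose that the eigenvalues of $T_I$ are at least $g$ apart, where $8\delta_n\le g\le1$. Then the exact normalized eigenpairs $(\lambda_j,\psi_j)$ of $T_I$ can be numbered and signed so that*

$$|d_j-\lambda_j|\le\delta_n,\qquad |f_j-\beta_a\psi_j(a)|\le3\delta_n/g,\qquad |l_j-\beta_{b+1}\psi_j(b)|\le3\delta_n/g .$$

*Proof.* The first bound is Weyl's inequality. The $j$th column of $X$ has residual at most $\delta_n$, and $d_j$ is at least $7g/8$ from every eigenvalue other than $\lambda_j$. That column is therefore within $2\delta_n/g$ of $\pm\psi_j$. Now use (E2). ∎

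For a block that is not a leaf, define

$$g_I=\min\{1,\ \operatorname{gap}(T_I),\ \operatorname{gap}(T_{I_1}\oplus T_{I_2})\},$$

where $\operatorname{gap}$ is the least distance between two eigenvalues. Weyl's inequality also shows that

$$g_I\ge8\delta_n\ \Longrightarrow\ \text{no rotation is made at } I, \text{ and } \operatorname{gap}(\hat H)\ge g_I/2. \tag{4}$$

## 3. The exact eigenpairs.

In §§3–5 the matrix $T$ is given by (1), so the eigenvalues of every $T_I$ lie in $[-4,4]$. The following lemma controls the gaps.

LEMMA 3.1 (Wegner [21], Minami [13]; see [2] for this generality). *Add to the diagonal of a fixed $n\times n$ real symmetric matrix independent variables with compactly supported densities bounded by $M$. The number $Z$ of eigenvalues in an interval of length $h$ satisfies $\mathbb EZ\le\pi Mnh$ and $\mathbb EZ(Z-1)\le(\pi Mnh)^2$.*

Covering $[-4,4]$ by $O(1/h)$ overlapping intervals of length $2h$, we get, for $0<h\le1$,

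$$\mathbb P(g_I<h)\le Cn^2h/\sigma^2,\qquad\text{and hence}\qquad \mathbb E\,g_I^{-1/2}\le Cn^2/\sigma^2. \tag{5}$$

We measure the interaction between the two ends of a block by

$$A_I^*=\sum_j|\psi_j(a)\psi_j(b)|\qquad\text{and}\qquad A_I=\sum_j|f_jl_j|.$$

The first quantity is exact and the second is computed. The next lemma uses the method of Kunz and Souillard [5], [11], with an uncertainty-principle argument of the kind used by Shubin, Vakilian, and Wolff [16]. We give the proof because we need the rate $\sigma^2$ uniformly in $T_0$.

LEMMA 3.2. *For every block of order $n\ge2$, $\ \mathbb EA_I^*\le C\sigma^{-1}e^{-c_1\sigma^2n}$, where $0<c_1\le1$ is a constant.*

*Proof.* Number the indices of the block $1,\dots,n$. The spectrum is almost surely simple, so $A_I^*=0$ if an off-diagonal entry vanishes. We may thus assume $0<\beta_i\le1$ for $2\le i\le n$. Almost surely no eigenvector has a zero entry, since a zero at $i$ would make $T_{[1,i-1]}$ and $T_{[i+1,n]}$ share an eigenvalue.

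For an eigenpair $(E,\psi)$ put $y_i=\beta_{i+1}\psi(i+1)/\psi(i)$. Then

$$\alpha_i=E-y_i-\beta_i^2/y_{i-1},$$

where the terms containing $y_0$ or $y_n$ are omitted. The preimages of $\alpha$ under this map from $(y_1,\dots,y_{n-1},E)$ correspond to the eigenpairs. Combining the rows of the Jacobian matrix with weights $\psi(i)^2$ gives $(0,\dots,0,1)$, so its determinant has modulus $\psi(n)^{-2}$. Let $\rho_i$ be the density of $\alpha_i$. Since $|\psi(1)/\psi(n)|=\prod_i\beta_{i+1}/|y_i|$, a change of variables gives

$$\mathbb EA_I^*=\int_{-4}^4\big\langle\rho_1(E-\cdot),\ U_2K_2U_3\cdots K_{n-1}U_n\,\rho_n(E-\cdot)\big\rangle\,dE,$$

where

$$(U_ih)(y)=\frac{\beta_i}{|y|}\,h\Big(\frac{\beta_i^2}{y}\Big),\qquad (K_ih)(w)=\int\rho_i(E-y-w)\,h(y)\,dy .$$

On $L^2(\mathbb R)$, each $U_i$ is unitary, each $K_i$ is a self-adjoint contraction, and $\|\rho_i\|^2\le C/\sigma$. It therefore suffices to prove that $\|K_iU_{i+1}K_{i+1}\|^2\le1-c\sigma^2$.

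Let $\varphi$ be the characteristic function of $\xi_1$. Then $\|K_ih\|^2=\int|\varphi(\sigma\omega)|^2|\hat h(\omega)|^2d\omega$. Since $\xi_1$ has a density, $1-|\varphi(x)|^2\ge c\min(x^2,1)$. Thus $1-|\varphi(\sigma\omega)|^2\ge c'\sigma^2$ for $|\omega|\ge1/4$.

Suppose that $\|v\|=1$ and $\|K_iv\|^2\ge1-c'\sigma^2/25$. The part of $v$ with frequencies $|\omega|\ge1/4$ then has norm at most $0.2$. The other part is bounded pointwise by $(4\pi)^{-1/2}$. Hence $\|v\|_{L^2[-1,1]}<0.6$.

Now suppose that $\|h\|=1$ and $\|K_iU_{i+1}K_{i+1}h\|^2\ge1-c'\sigma^2/25$, and let $v=K_{i+1}h/\|K_{i+1}h\|$. Since $\|K_{i+1}v\|\ge\|K_{i+1}h\|$, the preceding paragraph applies to both $v$ and $U_{i+1}v$. But $\beta_{i+1}\le1$, so

$$1\le\|v\|^2_{L^2[-1,1]}+\|U_{i+1}v\|^2_{L^2[-1,1]}<0.72,$$

a contradiction. ∎

Lemma 2.1 transfers this bound to the computed pairs, but only down to the level of the tolerance:

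$$\min(1,A_I)\le A_I^*+9n\delta_n/g_I. \tag{6}$$

(If $g_I<8\delta_n$, the right-hand side exceeds one.) To conclude that every pair has a coupling below $\tau$, we need $A_I<\tau^2$.

## 4. The computed eigenpairs.

### 4.1. One merge.

The following lemma is a consequence of interlacing.

LEMMA 4.1. *Let an arrowhead matrix have distinct shaft entries $d_j$, nonzero border entries $z_j$, and eigenvalues at least $g$ apart. Let $(\lambda,u)$ be a normalized eigenpair, with tip component $u_0$. Then for shaft indices $j\ne k$,*

$$u_0^2\le\frac{|\lambda-d_j|}{g},\qquad |u_0u_j|\le\frac{|z_j|}{g},\qquad |u_ju_k|\le\frac{|z_jz_k|}{g^2}.$$

*Proof.* Taking the residue of the tip entry of the resolvent gives

$$u_0^2=\prod_j|\lambda-d_j|\Big/\prod_{\lambda'\ne\lambda}|\lambda-\lambda'|,$$

where $\lambda'$ runs over the other eigenvalues. Match each $d_j$ with the adjacent eigenvalue on the side away from $\lambda$. By interlacing this is a bijection. Each resulting ratio is at most $1$, and also at most $|\lambda-d_j|/g$. Keep one or two ratios, and use $u_j=u_0z_j/(\lambda-d_j)$. ∎

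LEMMA 4.2. *For every block that is not a leaf, $\ A_I\le n^Cg_I^{-2}A_{I_1}A_{I_2}$.*

*Proof.* A pair outside $R$ has a zero coupling after step 1, and step 3 cannot increase $A_I$. Thus only the new pairs matter. After step 1, the vector $f_R$ is supported on $R_1$, the vector $l_R$ is supported on $R_2$, and

$$\sum_{j\in R_1}|f_jz_j|\le A_{I_1},\qquad \sum_{k\in R_2}|z_kl_k|\le A_{I_2}.$$

Since $|z_j|\ge\tau$ on $R$,

$$\|f_R\|\le A_{I_1}/\tau,\qquad \|l_R\|\le A_{I_2}/\tau. \tag{7}$$

We first assume that $g_I<8\delta_n$, so that $1/\tau<8\kappa n^\kappa/g_I$. The claim then follows from (7), (E3), and the Cauchy–Schwarz inequality.

We now assume that $g_I\ge8\delta_n$. By (4), (E4), and Lemma 4.1, each new pair satisfies

$$|fl|\le4\sum_{j\in R_1}\sum_{k\in R_2}|f_jl_k|\,|u_ju_k|\le\frac{64}{g_I^2}\,A_{I_1}A_{I_2}.$$

There are at most $n$ new pairs. In both cases constant factors can be absorbed into $n^C$, because $n\ge3$. ∎

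### 4.2. Many merges.

Call a block $J$ *opaque* if

$$A_J<\frac{\tau^2}{\kappa(2|J|+2)^\kappa}.$$

We use (6) at blocks of order about $L$ and Lemma 4.2 above that order. Induction on scales [8] and fractional moments [1] are standard devices in localization theory. Here the scales are the levels of the algorithm.

LEMMA 4.3. *Assume (2). There is a constant $C_2$ such that a block of order $n\ge C_2L$ fails to be opaque with probability at most $\tau^{\sqrt{n/L}}$.*

*Proof.* Put $B_I=1$ for a leaf, and otherwise

$$B_I=\min\big\{1,\ \ A_I^*+9n\delta_n/g_I,\ \ n^Cg_I^{-2}B_{I_1}B_{I_2}\big\}.$$

By (E2), $A_{I_i}\le n(1+\delta_n)^2\min(1,A_{I_i})$. So if $C$ is large enough, then (6), Lemma 4.2, and induction give $\min(1,A_I)\le B_I$. The variable $B_I$ depends only on the $\xi_i$ with $i\in I$, whatever errors the algorithm makes. In particular, $B_{I_1}$ and $B_{I_2}$ are independent.

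Let $b_I=\mathbb EB_I^{1/16}$. Hölder's inequality with exponents $4$ and $4/3$, together with (5) and $B_{I_i}\le1$, gives

$$b_I\le n^C\big(\mathbb Eg_I^{-1/2}\big)^{1/4}(b_{I_1}b_{I_2})^{3/4}\le(n/\sigma)^{C_1}(b_{I_1}b_{I_2})^{3/4}. \tag{8}$$

If $n\ge L/c_1$, then $e^{-c_1\sigma^2n}\le\tau$. After enlarging $C_1$, Lemma 3.2 and (5) then give

$$b_I\le(n/\sigma)^{C_1}\tau^{1/16}. \tag{9}$$

Say that a block has level $k$ if $2^k\le n+1\le2^{k+1}$. Its children then have level $k-1$. Let $b(k)$ be the largest $b_I$ at level $k$, and let $M_k=(2^{k+1}/\sigma)^{C_1}$. By (8), $b(k)\le M_k\,b(k-1)^{3/2}$. Since $M_{k+3}^2M_k=M_{k+2}^3$, the numbers $q_k=M_{k+3}^2\,b(k)$ satisfy

$$q_k\le q_{k-1}^{3/2}.$$

Let $k_0$ be the least integer with $2^{k_0}-1\ge L/c_1$. By (9) and (3), $q_{k_0}\le\tau^{1/32}$. Therefore $b(k_0+i)\le\tau^{(3/2)^i/32}$.

A block of level $k_0+i$ has $n\le C2^iL$, and $L\le1/\tau$. By Markov's inequality, it fails to be opaque with probability at most

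$$\big(\kappa(2n+2)^\kappa\tau^{-2}\big)^{1/16}\,b(k_0+i)\le\tau^{(3/2)^i/32-C(1+i)}.$$

Since $3/2>\sqrt2$, the exponent exceeds $\sqrt{n/L}$ once $i$ exceeds a constant. ∎

## 5. The smoothed running time.

### 5.1. An upper bound.

A merge of two opaque blocks has no effect on the pairs that matter at the outer ends.

LEMMA 5.1. *If both children of $I$ are opaque, then the pairs of $I$ with $|l_j|\ge\tau$ are exactly the pairs of $I_2$ with $|l_j|\ge\tau$, and their $d_j$, $x_j$, and $l_j$ are unchanged. The same holds for $f_j$ and $I_1$.*

*Proof.* Since $n\le2|I_2|+2$, (7) and (E3) show that every new pair has $|l|<\tau$. The pairs of $I_1$ outside $R$ have $l=0$. A pair of $I_2$ with $|l_j|\ge\tau$ has $|z_j|\le A_{I_2}/\tau<\tau$, so it lies outside $R$, and it is not retired. ∎

THEOREM 5.2. *Assume (1), (2), and (E1)–(E4), and that the root-finder takes a bounded number of steps per root. Then, for every $T_0$, ADC computes the unsorted eigenvalues in $O(N\min(N,L))$ expected operations. It computes the eigenvalues and eigenvectors in $O(N\min(N,L)^2)$ expected operations, and the eigenvectors occupy $O(N\min(N,L))$ expected storage.*

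*Proof.* Consider the blocks contained in $I$ that share an endpoint with $I$ and that either are leaves or have a child that is not opaque. Let $r_I$ be the largest order of such a block. Repeated use of Lemma 5.1 shows that $I$ has at most $r_I$ pairs with $|l_j|\ge\tau$, and that their segments lie in the last $r_I$ indices of $I$. The same holds at the other end. Thus

$$m_I\le1+2r_{I_1}+2r_{I_2},$$

and step 2 involves at most $1+r_{I_1}+r_{I_2}$ rows. The merge at $I$ therefore costs $O((r_{I_1}+r_{I_2})^\nu)$, with $\nu=2$ for eigenvalues and $\nu=3$ when the vectors are formed. It creates $O((r_{I_1}+r_{I_2})^2)$ vector entries.

The orders of the blocks that share a given endpoint decrease at least geometrically. Summing Lemma 4.3 over their children, we get, for a suitable constant $C_3$,

$$\mathbb E\big[r_I^3\,;\ r_I>C_3L\big]\le C\tau L^3. \tag{10}$$

Since also $r_I\le n$, we have $\mathbb Er_I^\nu\le C\min(n,L)^\nu$. The blocks with orders in $[2^k,2^{k+1})$ are disjoint, so the total expected cost is at most

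$$C\sum_{2^k\le N}\frac N{2^k}\min(2^k,L)^\nu\le CN\min(N,L)^{\nu-1}.\qquad∎$$

### 5.2. A lower bound.

Without the fast multipole method, the merge at $I$ takes at least $ck_I^2$ operations, and at least $ck_I^3$ if the vectors are formed. The next theorem thus shows that the operation counts in Theorem 5.2 are sharp in $N$, $\sigma$, and $\tau$ simultaneously.

THEOREM 5.3. *Assume (1), (2), and (E1)–(E4). Let $T_0$ have zero diagonal and unit off-diagonal, let $\mathbb E\xi_1=0$, and let $N\ge3$. Then*

$$\mathbb E\sum_Ik_I^\nu\ge cN\min(N,L)^{\nu-1},\qquad\nu=2,3.$$

*Proof.* Let $I$ be a block with $n_0\le n\le L/3$, where $n_0$ is a large constant. Number the indices of $I_2$ from $1$, and define polynomials in $E$ by

$$p_0=0,\qquad p_1=1,\qquad p_{i+1}=(E-\sigma\xi_i)p_i-p_{i-1}.$$

Put $S(E)=\sum_{i\le|I_2|}p_i(E)^2$. A normalized eigenpair $(\lambda,\psi)$ of $T_{I_2}$ has $\psi(1)^2=1/S(\lambda)$.

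For $|E|\le3/2$, the form $Q_i=p_i^2-Ep_ip_{i-1}+p_{i-1}^2$ is at least $7p_i^2/16$. The recurrence preserves it when $\xi_i=0$, and the term of $Q_{i+1}$ that is linear in $\xi_i$ has mean zero. Hence

$$\mathbb EQ_{i+1}\le\mathbb EQ_i+\sigma^2\,\mathbb Ep_i^2\le(1+3\sigma^2)\,\mathbb EQ_i,$$

and $\mathbb ES(E)\le3ne^{3\sigma^2n}\le3n/\tau$. Since $S$ is nonnegative and has degree less than $2n$, Markov's bound on the derivative of a polynomial gives $\max S\le Cn^2\int S$ on $[-3/2,3/2]$. Together with (5), this shows that with probability at least $1/2$,

$$\max_{|E|\le3/2}S(E)\le Cn^3/\tau\qquad\text{and}\qquad g_I\ge c\sigma^2/n^2 .$$

The unperturbed block of $I_2$ has eigenvalues $2\cos(j\pi/(|I_2|+1))$, and at least $n/20$ of them lie in $[-1/2,1/2]$. So $T_{I_2}$ has at least $n/20$ eigenvalues in $[-3/2,3/2]$. On the event above, Lemma 2.1 and (3) show that the corresponding pairs have

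$$|z_j|\ge cn^{-3/2}\tau^{1/2}-3\delta_n/g_I>\delta_n .$$

They belong to $R$, and by (4) there is no rotation. Thus $k_I\ge n/20$ with probability at least $1/2$.

Put $n_*=\min(N,L/3)$. There are at least $(N+1)/(n_*+1)$ maximal blocks of order at most $n_*$, and each has order at least $n_*/2-1$. Summing over them proves the theorem when $n_*\ge2n_0+2$. Otherwise $N$ is bounded, because $L$ is large by (2), and the claim is trivial. ∎

## 6. Counting the survivors.

We now assume that the $\alpha_i$ are i.i.d. with a bounded density on $[-1,1]$, and that $\beta_2,\dots,\beta_N$ are i.i.d. in $[-1,1]$, independent of the $\alpha_i$, with $\mathbb E\ln|\beta_2|>-\infty$. After conditioning on the $\beta_i$, the preceding results apply with $\sigma=1$ and $L=t$.

For an index interval $K$, let $Z_K(E)$ be the number of eigenvalues of $T_K$ that are at most $E$. Changing one $\alpha_i$ or one $\beta_i$ changes $Z_K(E)$ by at most one. Hence $\mathbb EZ_K(E)$ is additive in $|K|$ up to an error of one, and there is a probability measure $\mu$, the *density of states*, such that

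$$\big|\,\mathbb EZ_K(E)-|K|\,\mu((-\infty,E])\,\big|\le1 .$$

By Lemma 3.1, $\mu$ has a bounded density. Therefore

$$\gamma(\zeta)=\int\ln|\zeta-x|\,d\mu(x)-\mathbb E\ln|\beta_2|$$

is continuous on the complex plane. This is Thouless's formula [19] for the Lyapunov exponent, and we use it as the definition.

THEOREM 6.1. *Under these assumptions and (E1)–(E4), $\gamma$ has a positive lower bound on the support of $\mu$. Moreover, for every $\eta>0$,*

$$\mathbb P\left(\Big|\,k_I-\int\min\Big(|I|,\frac{2t}{\gamma(E)}\Big)d\mu(E)\Big|>\eta t\right)\longrightarrow0\qquad\text{as }\tau\to0,$$

*uniformly in $N$ and in the nonleaf block $I$.*

In §§6.1 and 6.2 we let $t\to\infty$ and consider a block $J=[a,b]$ with $b<N$ and $|J|/t\to x\in(0,\infty)$. All statements there hold with probability tending to one, and constants may depend on $x$. We write $Y\lesssim Y'$ for $Y\le e^{o(t)}Y'$.

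### 6.1. The shape of the exact eigenvectors.

The facts in this subsection are known in closely related forms [3], [9], [19]. We derive the versions that we need.

By (5), every nonleaf block $K\subseteq J$ has $g_K\ge t^{-3}$. The bounded differences inequality [12] gives $\mathbb P(|Z_K(E)-\mathbb EZ_K(E)|\ge y)\le2e^{-y^2/|K|}$. A union bound over a grid of spacing $1/t$, followed by monotonicity, yields

$$\big|Z_K(E)-|K|\,\mu((-\infty,E])\big|\le t^{2/3}\qquad\text{for all intervals }K\subseteq J\text{ and all }E. \tag{11}$$

For $|\zeta|\le5$, the function $E\mapsto\ln\max(|\zeta-E|,t^{-4})$ has variation $O(\ln t)$ on $[-4,4]$. Integrating by parts in (11) gives

$$\sum_{\lambda\in\operatorname{spec}T_K}\ln\max(|\zeta-\lambda|,t^{-4})=|K|\int\ln|\zeta-E|\,d\mu(E)+o(t). \tag{12}$$

By the strong law of large numbers, $\sum_{i\in K}\ln|\beta_i|=|K|\,\mathbb E\ln|\beta_2|+o(t)$, uniformly over intervals $K\subseteq[a+1,b+1]$. In particular, $|\beta_{b+1}|=e^{o(t)}$.

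Let $K=[a',b']\subseteq J$ be a block with eigenpairs $(\lambda_k,\psi_k)$. If $|\zeta|\le5$ and $\zeta$ is at least $t^{-4}$ from the spectrum of $T_K$, then Cramer's rule and (12) give

$$\Big|\sum_k\frac{\psi_k(a')\psi_k(b')}{\zeta-\lambda_k}\Big|=\frac{|\beta_{a'+1}\cdots\beta_{b'}|}{|\det(\zeta-T_K)|}=e^{-\gamma(\zeta)|K|+o(t)}. \tag{13}$$

Taking the residue at an eigenvalue $\lambda$, and using (12) and the gap bound, we find that its eigenvector satisfies

$$|\psi(a')\psi(b')|=e^{-\gamma(\lambda)|K|+o(t)}. \tag{14}$$

Also $\psi(i)=\psi(a')\det(\lambda-T_{[a',i-1]})/(\beta_{a'+1}\cdots\beta_i)$, with a similar formula from the other end. Thus (12) gives

$$|\psi(i)|\lesssim|\psi(a')|\,e^{\gamma(\lambda)(i-a')},\qquad |\psi(i)|\lesssim|\psi(b')|\,e^{\gamma(\lambda)(b'-i)}.$$

Let the *center* $p$ of $\psi$ be the index of an entry of largest modulus. Since $|\psi(p)|\ge|K|^{-1/2}$, (14) shows that both inequalities are equalities at $i=p$, up to factors $e^{o(t)}$. Consequently

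$$|\psi(i)|\le e^{-\gamma(\lambda)|i-p|+o(t)},\qquad\text{with equality for }i=a'\text{ and }i=b'. \tag{15}$$

By Lemma 3.2, $A_J^*\le e^{-c_1|J|/2}$. Hence (14) gives $\gamma\ge\gamma_0=c_1/3$ at every eigenvalue of $T_J$. By (11) and continuity, $\gamma\ge\gamma_0$ on the support of $\mu$. The constant $\gamma_0$ does not depend on $x$.

Finally, let $(\lambda_j,\psi_j)$ be the eigenpairs of $T_J$, with centers $p_j$. For a fixed polynomial $\phi$ and an interval $K\subseteq J$,

$$\sum_j\phi(\lambda_j)\sum_{i\in K}\psi_j(i)^2=\operatorname{tr}\phi(T_K)+O(1)=|K|\int\phi\,d\mu+o(t).$$

By (15), all but $o(1)$ of the mass of $\psi_j^2$ lies within $o(t)$ of $p_j$. Therefore

$$\text{the empirical distribution of }\big(\lambda_j,\ (b-p_j)/|J|\big)\text{ tends weakly to }\mu\otimes\mathrm{Uniform}[0,1]. \tag{16}$$

### 6.2. The computed couplings.

By (15), an exact coupling at $b$ crosses the tolerance when $\gamma(\lambda)(b-p)$ is about $t$. We show that nearly all the computed couplings cross it at the same place.

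LEMMA 6.2. *For each fixed $C\ge0$, the number of pairs of $J$ with $|l_j|\ge t^C\tau$ is*

$$\int\min\big(|J|,\ t/\gamma(E)\big)\,d\mu(E)+o(t).$$

*Proof.* Fix $0<\eta<1$. Let $(\lambda,\psi)$ be an eigenpair of $T_J$ with center $p$, and write $\gamma=\gamma(\lambda)$. If $\gamma(b-p)\le(1-\eta)t$, then (15) and Lemma 2.1 show that the corresponding pair has $|l|\ge\tau^{1-\eta/2}\ge t^C\tau$.

Now suppose that $\gamma(b-p)\ge(1+\eta)t$. Let $J=J_0\supset J_1\supset\cdots$ be the blocks with right endpoint $b$, and let $s_i$ be the separator of $J_i$. Let $\gamma_1$ be the maximum of $\gamma(\cdot)$ on $[-4,4]$. Only boundedly many $J_i$ have order at least $t/\gamma_1$, and they include every $J_i$ that contains $p$. We discard the eigenpairs whose centers lie within $\eta t$ of the separator of one of these blocks. By (16) this discards $O(\eta t)$ eigenpairs. We claim that each remaining one has computed coupling $|l|<\tau$.

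Let $h$ be the index for which $p$ lies in the left child of $J_h$; it is bounded. Call a quantity *tiny* if it is at most $e^{-c't}$ for some $c'>0$ that may depend on $\eta$. By (15), $\psi$ is tiny at $s_0,\dots,s_h$ and everywhere outside the left child of $J_h$. Its restriction to that child, or to any of $J_0,\dots,J_h$, therefore has a tiny residual.

Since all gaps are at least $t^{-3}$, each of these blocks has exactly one eigenpair at a tiny distance from $(\lambda,\pm\psi)$. By (15) its center is $p+o(t)$. We call the corresponding computed pair the *matching* pair, and we let $l^{(i)}$ be the right coupling of the matching pair of $J_i$. We will prove that, for $i\le h$,

$$|l^{(i)}|\lesssim|l^{(i+1)}|+\big(e^{-\gamma|p-s_i|}+\tau\big)\big(e^{-\gamma(b-s_i)}+\tau\big),\qquad\text{where } l^{(h+1)}=0. \tag{17}$$

Consider the merge at $J_i$, which by (4) makes no rotation. Let $j$ be the matching pair of the child that contains $p$. After step 1 it has $l_j=l^{(i+1)}$. Every other pair of either child has its value at least $t^{-3}/2$ from $\lambda$. If $j\notin R$, then $j$ becomes the matching pair of $J_i$, and (17) is clear.

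If $j\in R$, then the matching pair of $J_i$ is new. Let $(\hat\lambda,u)$ be the corresponding eigenpair of $\hat H$. Since $\hat\lambda-d_j$ is tiny, so is $u_0$, by Lemma 4.1. So are the components $u_k=u_0\hat z_k/(\hat\lambda-d_k)$ with $k\ne j$, and hence $|u_j|\ge1/2$. Lemma 4.1, Lemma 2.1, and (15) applied to the child now give

$$|u_0|\lesssim|z_j|\lesssim e^{-\gamma|p-s_i|}+\tau. \tag{18}$$

By (E4),

$$|l^{(i)}|\lesssim|l^{(i+1)}|+|u_0|\,\Big(\Big|\sum_{k\in R_2,\ k\ne j}\frac{l_k\hat z_k}{\hat\lambda-d_k}\Big|+\tau\Big). \tag{19}$$

We compare the sum with

$$G(\zeta)=\beta_{s_i+1}\beta_{b+1}\sum_{k\ne j}\frac{\psi_k(s_i+1)\,\psi_k(b)}{\zeta-\lambda_k},$$

taken over the exact eigenpairs of $J_{i+1}$. Nothing is omitted if $i=h$. At $\zeta=\hat\lambda$ all denominators are at least $t^{-3}/4$ in modulus, and the pairs outside $R_2$ have $|z_k|\lesssim\tau$. By Lemma 2.1, the sum in (19) differs from $G(\hat\lambda)$ by $\lesssim\tau$.

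To bound $G(\hat\lambda)$, apply Cauchy's formula on the circle $|\zeta-\lambda|=t^{-3}/4$. Restoring the omitted term does not change the integral, because its pole and $\hat\lambda$ both lie inside the circle. Thus (13) and the continuity of $\gamma(\cdot)$ give $|G(\hat\lambda)|\lesssim e^{-\gamma(b-s_i)}$. Together with (18) and (19), this proves (17).

For $i<h$ we have $b-s_i>b-p$. The second factor in (17) is then at most $2\tau$, and the first is tiny. For $i=h$ the product equals

$$e^{-\gamma(b-p)}+\tau e^{-\gamma(s_h-p)}+\tau e^{-\gamma(b-s_h)}+\tau^2,$$

where $s_h-p\ge\eta t$ and $b-s_h\ge t/(3\gamma_1)$. In both cases the product is $\tau$ times a tiny quantity. Since $h$ is bounded, $|l^{(0)}|<\tau$, as claimed.

By (16), the number of eigenpairs with $\gamma(\lambda_j)(b-p_j)\le(1\pm\eta)t$ is $\int\min(|J|,(1\pm\eta)t/\gamma(E))\,d\mu(E)+o(t)$. Letting $\eta\to0$ completes the proof. ∎

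### 6.3. Blocks of any order.

*Proof of Theorem 6.1.* The lower bound on $\gamma$ was proved in §6.1. It suffices to prove the limit along an arbitrary sequence of triples $(\tau,N,I)$ with $\tau\to0$, and we may pass to subsequences.

Let $C_4=\max(C_3,3/\gamma_0)$. Let $J'\subseteq I_1$ and $J''\subseteq I_2$ be the largest blocks of order at most $C_4t$ that are adjacent to the separator of $I$. By (10), with probability tending to one, both $r_{I_1}$ and $r_{I_2}$ are at most $C_3t$. Lemma 5.1 then shows that the pairs of $I_1$ with $|l_j|\ge\tau$ are exactly those of $J'$, unchanged. The same holds for $I_2$, $f_j$, and $J''$. Moreover $m_I\le Ct$, so $\tau\le\tau_I\le t^C\tau$.

By Lemma 3.1, $\operatorname{gap}(T_{J'}\oplus T_{J''})\ge t^{-3}$ with probability tending to one. In that case the merge at $I$ makes no rotation, and $k_I=1+|R_1|+|R_2|$.

We may assume that $|J'|/t$ converges. Then

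$$|R_1|=\int\min(|J'|,t/\gamma)\,d\mu+o(t).$$

This is trivial if the limit is zero and follows from Lemma 6.2 otherwise. Either $J'=I_1$ or $|J'|\ge C_4t/2-1\ge t/\gamma_0$, so we may replace $|J'|$ by $|I_1|$. The mirror image of this argument counts $R_2$. Since both children have order $|I|/2+O(1)$, adding the two counts gives the theorem. ∎

Thus at all sufficiently large subproblems the arrowhead matrix has order about $2\ln(1/\tau)$ times the mean localization length $\int d\mu/\gamma$.

For the random test matrix of [10], whose entries are uniform on $[-1,1]$, we have $\mathbb E\ln|\beta_2|=-1$ and $\int x^2d\mu=1$. Among probability measures with second moment one, the semicircle law maximizes $\iint\ln|x-y|$, with value $-1/4$. Hence $\int\gamma\,d\mu\le3/4$, and Jensen's inequality gives $\int d\mu/\gamma\ge4/3$. At $\tau=10^{-15}$ the leading term is therefore at least 92. This evaluates an asymptotic formula at a finite tolerance, and we have run no experiments. It is consistent with [10, Table 1], where the random and Toeplitz matrices take similar times at $N=128$ and very different times from $N=256$ on.

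## REFERENCES

[1] M. AIZENMAN AND S. MOLCHANOV, *Localization at large disorder and at extreme energies: An elementary derivation*, Comm. Math. Phys., 157 (1993), pp. 245–278.

[2] J.-M. COMBES, F. GERMINET, AND A. KLEIN, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys., 135 (2009), pp. 201–216.

[3] W. CRAIG AND B. SIMON, *Subharmonicity of the Lyaponov index*, Duke Math. J., 50 (1983), pp. 551–560.

[4] J. J. M. CUPPEN, *A divide and conquer method for the symmetric tridiagonal eigenproblem*, Numer. Math., 36 (1981), pp. 177–195.

[5] F. DELYON, H. KUNZ, AND B. SOUILLARD, *One-dimensional wave equations in disordered media*, J. Phys. A, 16 (1983), pp. 25–42.

[6] J. W. DEMMEL, O. A. MARQUES, B. N. PARLETT, AND C. VÖMEL, *Performance and accuracy of LAPACK's symmetric tridiagonal eigensolvers*, SIAM J. Sci. Comput., 30 (2008), pp. 1508–1526.

[7] *Divide-without-conquer: An eigensolver exploiting localization*, preprint, arXiv:2612.40010.

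[8] J. FRÖHLICH AND T. SPENCER, *Absence of diffusion in the Anderson tight binding model for large disorder or low energy*, Comm. Math. Phys., 88 (1983), pp. 151–184.

[9] A. GORODETSKI AND V. KLEPTSYN, *Parametric Furstenberg theorem on random products of $SL(2,\mathbb R)$ matrices*, Adv. Math., 378 (2021), 107522.

[10] M. GU AND S. C. EISENSTAT, *A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 172–191.

[11] H. KUNZ AND B. SOUILLARD, *Sur le spectre des opérateurs aux différences finies aléatoires*, Comm. Math. Phys., 78 (1980), pp. 201–246.

[12] C. MCDIARMID, *On the method of bounded differences*, in Surveys in Combinatorics 1989, Cambridge University Press, Cambridge, 1989, pp. 148–188.

[13] N. MINAMI, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996), pp. 709–725.

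[14] X. OU AND J. XIA, *SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition*, arXiv:2108.04209.

[15] C. W. PFRANG, P. DEIFT, AND G. MENON, *How long does it take to compute the eigenvalues of a random symmetric matrix?*, arXiv:1203.4635.

[16] C. SHUBIN, R. VAKILIAN, AND T. WOLFF, *Some harmonic analysis questions suggested by Anderson–Bernoulli models*, Geom. Funct. Anal., 8 (1998), pp. 932–964.

[17] A. SOBCZYK, *Deterministic complexity analysis of Hermitian eigenproblems*, arXiv:2410.21550.

[18] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[19] D. J. THOULESS, *A relation between the density of states and range of localization for one dimensional random systems*, J. Phys. C, 5 (1972), pp. 77–81.

[20] L. N. TREFETHEN AND D. BAU III, *Numerical Linear Algebra*, SIAM, Philadelphia, PA, 1997.

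[21] F. WEGNER, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.
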